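\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\X}{\boldsymbol{X}}

\begin{document}

\begin{frontmatter}

\title{The price of an exact goodness-of-fit test\\ for the bivariate Hermite distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A test is exact if its rejection probability equals the nominal level under
every null distribution. We construct a randomized exact test of fit for the
bivariate Hermite distribution, and determine the smallest total variation
distance from the family that exact tests can detect uniformly near a given
null law. In the interior of the parameter space this distance is of order
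$n^{-1/2}$. On the boundary $\lambda_3=0$ or $\sigma^2=0$ it is of order
$\log\log n/\log n$, although conservative tests still attain $n^{-1/2}$.
We find the sharp constant when just one of these two parameters vanishes.
We also find the boundary rate when a small error in the level is tolerated.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Paired counts, such as the numbers of accidents in two periods, are often
correlated and overdispersed. The bivariate Hermite distribution (BHD) models
both features. It arises by formally multiplying the three parameters
$\lambda_1,\lambda_2,\lambda_3$ of a bivariate Poisson law by a common
$N(\mu,\sigma^2)$ variable \cite{KK66,Kocher}.

Gonz\'alez-Albornoz and Novoa-Mu\~noz \cite{GN} proposed a goodness-of-fit test
for the BHD based on the probability generating function (pgf). They studied
the asymptotic validity of its parametric bootstrap, and compared weight
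functions by how close the simulated type I error comes to the nominal level
$\alpha$. All of those null simulations have $\lambda_3=0<\sigma^2$. Tests for
related count models \cite{MB,NJ,WW} are also calibrated asymptotically or by
the bootstrap. The usual way to make the type I error exactly $\alpha$ is to
condition on a sufficient statistic, but the BHD is not an exponential family.
For such models Barber and Janson \cite{BJ} obtain approximate control of the
level. We know of no earlier consistent exact test for the BHD, and of no lower
bound for such tests.

This paper asks how far the accuracy of the level can be improved, and what the
improvement costs. The error can be removed altogether: there is a randomized
test whose type I error is $\alpha$ for every parameter and every sample size
(Theorem~\ref{exact}). We measure the cost by the smallest total variation
distance from the family that can be detected uniformly in a shrinking
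neighbourhood of a null law. For exact tests this radius is as follows
(Theorem~\ref{main}), and our test attains it in all four cases.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
 & $\lambda_3>0$ & $\lambda_3=0$\\
\hline
$\sigma^2>0$ & $\asymp n^{-1/2}$ & $\sim 2\kappa\,\log\log n/\log n$\\
$\sigma^2=0$ & $\sim\frac14\kappa\,\log\log n/\log n$ & $\asymp\log\log n/\log n$\\
\hline
\end{tabular}
\end{center}
Here $\kappa>0$, defined in (\ref{kappa}), converts a parameter displacement
into total variation. Tests that are only required not to exceed their level
attain $n^{-1/2}$ in all four cases. In particular, near the laws simulated in
\cite{GN} there are alternatives at distance of order $\eta$ that a conservative
test detects with $O(\eta^{-2})$ observations, while the best exact test needs
\[
\exp\{(2+o(1))\,\eta^{-1}\log(1/\eta)\}.
\]
If the type I error may differ from $\alpha$ by a small amount $\delta$, the
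radius on the boundary is of order
$\min\{\sqrt{\log(1/\delta)/n},\ \log\log n/\log n\}$ (Theorem~\ref{trade}).

Exact tests are also called similar tests. That analyticity of the power
function restricts them is a classical idea \cite{Lehmann,Linnik}, and Andrews
\cite{Andrews} showed that similar-on-the-boundary tests of moment inequalities
have poor power. The closest work to ours is that of McCormack \cite{McC}. On a
finite alphabet he characterizes the existence of unbiased tests, and builds
exact tests from polynomials that vanish under the null hypothesis. We use both
ideas. The logarithmic rate, however, comes from the infinite support of the
BHD. Just beyond the boundary, the Hermite formula defines a signed measure
whose negative cells all lie far out in the tail. An exact test can detect the
crossing only through those cells, and locating the first of them gives the
constants $2$ and $1/4$.

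Section~\ref{prelim} gives the definitions. Section~\ref{test} presents the test
and its null distribution. Section~\ref{beyond} locates the negative cells.
Section~\ref{power} contains the upper and lower bounds on the power.

We use the following notation. A cell is a point $k=(r,s)\in\mathbb N_0^2$, with
$|k|=r+s$ and $t^k=t_1^rt_2^s$; cells are ordered coordinatewise. A measure $Q$
has masses $q_k$, taken to be zero outside $\mathbb N_0^2$. We put
$\|Q\|=\sum_k|q_k|$ and $d(P,Q)=\frac12\|P-Q\|$. The symbol $E_Q$ denotes
expectation when $\X_1,\dots,\X_n$ are iid from $Q$; $I\{\cdot\}$ is an
indicator; $a^-=\max(-a,0)$; $G$ is a standard normal variable; and
\[
L_n=\log n/\log\log n .
\]
The letter $C$ denotes positive constants that may change from line to line.
They may depend on the fixed quantities $\theta_0,\alpha,\gamma,\varepsilon$
below, but not on $n$, $\delta$ or the cell.

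\section{Preliminaries}\label{prelim}

The BHD has pgf $\exp(\mu\lambda+\sigma^2\lambda^2/2)$, where
$\lambda=\lambda_1(t_1-1)+\lambda_2(t_2-1)+\lambda_3(t_1t_2-1)$. Put
$\mu'=\mu-\sigma^2(\lambda_1+\lambda_2+\lambda_3)$. The ratio of the
probabilities of $(1,0)$ and $(0,0)$ is $\mu'\lambda_1$, so $\mu'$ cannot be
negative. We take $\mu',\lambda_1,\lambda_2>0$ and $\lambda_3,\sigma^2\ge0$. The
law depends on the five parameters only through $\theta=(x,y,z,c)$, where
\[
x=\mu'\lambda_1,\qquad y=\mu'\lambda_2,\qquad
z=\frac{\lambda_3}{\mu'\lambda_1\lambda_2},\qquad c=\frac{\sigma^2}{\mu'^2}.
\]
Indeed, let $J=\{0,1,2\}^2\setminus\{(0,0)\}$ and define $a_j$ and $f_k$ by
\[
u=xt_1+yt_2+xyz\,t_1t_2,\qquad
g=u+\frac c2u^2=\sum_{j\in J}a_jt^j,\qquad e^g=\sum_kf_kt^k .
\]
Then the BHD is the measure $P_\theta$ with masses $p_k=e^{-g(1,1)}f_k$. The
null family is
\[
\HH=\{P_\theta:\theta\in\Theta\},\qquad \Theta=\{x,y>0,\ z,c\ge0\}.
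\]
The same formulas define a complex measure $P_\theta$ of total mass one for
every $\theta\in\mathbb C^4$. Since $\ell^1(\mathbb N_0^2)$ is a Banach algebra
under convolution, $\theta\mapsto P_\theta$ is an entire $\ell^1$-valued map.

For a measure $Q$ with $q_{00},q_{10},q_{01}>0$, define $\vartheta(Q)=(x,y,z,c)$ by
\begin{equation}\label{inverse}
x=\frac{q_{10}}{q_{00}},\quad y=\frac{q_{01}}{q_{00}},\quad
c=\frac{2q_{00}q_{20}}{q_{10}^2}-1,\quad
z=\frac{q_{00}q_{11}}{q_{10}q_{01}}-1-c .
\end{equation}
This map is locally Lipschitz, and $\vartheta(P_\theta)=\theta$ for real
$\theta$ with $x,y>0$. Applying $t_1\partial_1+t_2\partial_2$ to $e^g$ gives the
multivariate Panjer recursion \cite{Sundt},
\begin{equation}\label{panjer}
f_0=1,\qquad f_k=\sum_{j\in J}\frac{|j|}{|k|}\,a_jf_{k-j}\quad(k\ne0).
\end{equation}

Fix a level $\alpha$ and a power $\gamma$, with $0<\alpha<\gamma<1$, and put
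$\delta_0=(\gamma-\alpha)/4$. For $0\le\delta\le\delta_0$, let $\TT_n(\delta)$
be the set of randomized tests $\phi:(\mathbb N_0^2)^n\to[0,1]$ such that
\[
|E_P\phi-\alpha|\le\delta\quad\text{for all }P\in\HH .
\]
The tests in $\TT_n(0)$ are called \emph{exact}. Fix any sequence $w_n\to0$ with
$w_nL_n\to\infty$. The \emph{separation radius} $\rho_n(\theta_0,\delta)$ at
$\theta_0=(x_0,y_0,z_0,c_0)\in\Theta$ is the infimum of the $\rho>0$ for which
some $\phi\in\TT_n(\delta)$ satisfies
\[
E_Q\phi\ge\gamma\quad\text{for every law $Q$ with }
d(Q,P_{\theta_0})\le w_n\text{ and }d(Q,\HH)\ge\rho .
\]
No moment or tail condition is placed on $Q$.

We call $\theta_0$ a \emph{boundary point} if $z_0c_0=0$, and a \emph{simple}
boundary point if just one of $z_0,c_0$ vanishes. To a boundary point we attach
a coordinate $\tau$ and a number $A$:
\[
(\tau,A)=(z,2)\ \text{ if }z_0=0<c_0,\qquad (\tau,A)=(c,1/4)\ \text{ if }c_0=0 .
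\]
We write $\theta_\zeta$ for $\theta_0$ with its $\tau$-coordinate replaced by
$\zeta$. If $\dot P$ is the derivative of $\theta\mapsto P_\theta$ at
$\theta_0$, we put
\begin{equation}\label{kappa}
\kappa=\tfrac12\min\{\|\dot Ph\|:h\in\mathbb R^4,\ h_\tau=1\}.
\end{equation}
By (\ref{inverse}), $\dot P$ is injective, so $\kappa>0$.

\begin{remark}
In \cite{GN} it is also required that $\lambda_i>\lambda_3$ for $i=1,2$. At a
point $\theta_0$ with this property, imposing it does not change our results on
the radius. Our test is exact on all of $\Theta$, and our lower bounds use the
level only in an arbitrarily small neighbourhood of $\theta_0$. The bivariate
Poisson laws ($c=0$) are limits of laws with $c>0$, so removing them from $\HH$
changes neither $\TT_n(\delta)$ nor $d(Q,\HH)$.
\end{remark}

\begin{proposition}\label{dist}
Let $\theta_0\in\Theta$. As $\theta\to\theta_0$ in $\mathbb R^4$, we have
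$d(P_\theta,\HH)\asymp z^-+c^-$. At a simple boundary point,
$d(P_\theta,\HH)=(\kappa+o(1))\tau^-$.
\end{proposition}

\begin{proof}
Let $\eta=z^-+c^-$; we may assume $\eta>0$. Replacing $z$ and $c$ by their
positive parts shows that $d(P_\theta,\HH)=O(\eta)$. If $\theta'\in\Theta$ and
$d(P_{\theta'},P_\theta)=O(\eta)$, the Lipschitz property of $\vartheta$ gives
\[
\eta\le\|\theta'-\theta\|_1\le C\,d(P_{\theta'},P_\theta)=O(\eta).
\]
This proves the first claim, and shows that
$P_{\theta'}-P_\theta=\dot P(\theta'-\theta)+o(\eta)$. At a simple boundary
point, $\eta=\tau^-$ and $\tau'-\tau\ge\eta$, so the distance is at least
$(\kappa-o(1))\eta$. For the reverse bound take
$\theta'=\theta+\eta h\in\Theta$, with $h$ a minimizer in (\ref{kappa}).
\end{proof}

\section{The test statistic and its exact null distribution}\label{test}

The test checks (\ref{panjer}) on single cells and on tails. For $N\ge1$, the
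\emph{sets of order $N$} are the $N+1$ singletons $\{k\}$ with $|k|=N$ and the
tail $\{k:|k|\ge N\}$. For such a set $B$, write $N_B=N$ and
$\pi_B=2^{-N}/(N+2)$. The numbers $\pi_B$ sum to one. With $a_j$ evaluated at
$\vartheta(Q)$, put
\[
e_B=\sum_{k\in B}\Big(q_k-\sum_{j\in J}\frac{|j|}{|k|}a_jq_{k-j}\Big),\qquad
m_B=\sum_{k\in B}\Big(q_k+\sum_{j\in J}q_{k-j}\Big).
\]
By (\ref{panjer}), every $e_B$ vanishes when $Q\in\HH$.

By (\ref{inverse}), $xyz=q_{11}/q_{00}-2q_{01}q_{20}/(q_{00}q_{10})$. Thus the
coefficients of $u$ have the common denominator $q_{00}q_{10}$, while $c$ has
denominator $q_{10}^2$. It follows that $q_{00}^2q_{10}^4$ and
$q_{00}^2q_{10}^4a_j$ are homogeneous polynomials of degree six in the $q_k$.
Replacing each monomial by a product of indicators gives bounded unbiased
estimators $h_0$ and $h_j$ of them, based on $\X_1,\dots,\X_6$. Let
$\bar h=\sup|h_0|+\sum_j\sup|h_j|$ and
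\[
W_B=\frac1{\bar h}\Big(h_0\,I\{\X_7\in B\}
-\sum_{j\in J}h_j\,\frac{|j|}{|\X_7|+|j|}\,I\{\X_7+j\in B\}\Big).
\]
Then
\begin{equation}\label{W}
|W_B|\le1,\qquad E_QW_B=q_{00}^2q_{10}^4\,e_B/\bar h,\qquad E_Q|W_B|\le m_B .
\end{equation}

Divide the sample into $n'=\lfloor n/7\rfloor$ blocks of seven observations.
Independently for each block $i$, draw a set $B_i$ from $\pi$ and compute
$W_{B_i}$ on that block. Let $S_i$ be the sign of $W_{B_i}$ with probability
$|W_{B_i}|$, and zero otherwise. The test statistic is
\[
T_n=\max_B\frac{|Y_B|}{N_B\sqrt{V_B}},\qquad
Y_B=\sum_{i:B_i=B}S_i,\quad V_B=\sum_{i:B_i=B}|S_i|,
\]
with $0/0=0$. Let $T_n^*$ be the same statistic after the nonzero $S_i$ are
replaced by independent fair signs, and let $P_*$ refer to these signs alone.
With $U$ an independent uniform variable, the test rejects when
\[
p^*=P_*(T_n^*>T_n)+U\,P_*(T_n^*=T_n)\le\alpha .
\]
We denote by $\phi_n$ its rejection probability given the data.

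\begin{theorem}\label{exact}
For every $n$ and every null law, $p^*$ is uniform on $[0,1]$, so $\phi_n$ is
exact. Moreover, let $q_{00}q_{10}q_{01}>0$.
\begin{enumerate}
\item[(a)] If $n\ge7$ and $E_Q\phi_n<\gamma$, then
\begin{equation}\label{resid}
|e_B|\le C^{N_B}\sqrt{m_B/n}\quad\text{for every }B,
\end{equation}
where $C$ depends only on $\alpha$, $\gamma$ and a lower bound for $q_{00}q_{10}$.
\item[(b)] If $Q\notin\HH$ is fixed, then $E_Q\phi_n\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under a null law $EW_B=0$, so $(B_i,S_i)$ has the same law as $(B_i,-S_i)$.
Given all the pairs $(B_i,|S_i|)$, the nonzero $S_i$ are therefore independent
fair signs. Hence $p^*$ is uniform.

(a) By Hoeffding's inequality,
$P_*(T_n^*\ge t)\le\sum_{N\ge1}2(N+2)e^{-t^2N^2/2}$. This is at most $\alpha$
for some $t=t_\alpha$, so the test rejects whenever $T_n\ge t_\alpha$. Fix $B$
and put $v=2E_QV_B/(1-\gamma)$. Since $\mathrm{Var}_QY_B\le E_QV_B$, the
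inequalities of Chebyshev and Markov show that, with probability at least
$\gamma$, both $|Y_B-E_QY_B|\le\sqrt v$ and $V_B\le v$. If
$|E_QY_B|>(1+t_\alpha N_B)\sqrt v$, the test rejects on this event. Thus
$E_Q\phi_n<\gamma$ and (\ref{W}) imply
\[
n'\pi_B\,q_{00}^2q_{10}^4\,|e_B|/\bar h
\le(1+t_\alpha N_B)\sqrt{2n'\pi_Bm_B/(1-\gamma)},
\]
which gives (\ref{resid}).

(b) If the power does not tend to one, (a) applies along a subsequence for some
$\gamma<1$. Then every $e_B$ vanishes, and (\ref{panjer}) gives $Q=P_\theta$
with $\theta=\vartheta(Q)$. As the $f_k$ are nonnegative,
$\mathrm{Re}\,g(t_1,t_2)\le g(|t_1|,|t_2|)$ on $\mathbb C^2$. If $c<0$, this
fails at $(iR,0)$ for large $R$. If $c\ge0$ and $z<0$, it fails at
$(R,1/(yz))$ for large $R$, since $u(R,1/(yz))\to\infty$ while $u(R,1/|yz|)$
does not depend on $R$. Hence $\theta\in\Theta$ and $Q\in\HH$.
\end{proof}

\section{The Hermite formula beyond the boundary}\label{beyond}

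Let $H_N(c)=E(1+\sqrt c\,G)^N$, a polynomial in $c$ with nonnegative
coefficients. Then $H_0=H_1=1$,
\begin{equation}\label{herm}
e^{u+cu^2/2}=\sum_{N\ge0}H_N\frac{u^N}{N!},\qquad H_{N+1}=H_N+cNH_{N-1}.
\end{equation}
The ratios $R_N=H_N/H_{N-1}$ satisfy $R_1=1$ and $R_{N+1}=1+cN/R_N$. Hence
$R_N\ge1$ when $c\ge0$, and by induction
\begin{equation}\label{ratio}
\tfrac12\le R_N\le1\quad\text{when }c<0\text{ and }1\le N\le\frac1{4|c|}+1 .
\end{equation}
Expanding the powers of $u$ gives, with $N=r+s$,
\begin{equation}\label{F}
f_{rs}=\frac{x^ry^s}{r!\,s!}F_{rs},\qquad
F_{rs}=\sum_{i=0}^{\min(r,s)}\binom ri\binom si\,i!\,z^iH_{N-i}(c).
\end{equation}
In particular, every cell has positive probability when $\theta\in\Theta$.

The number $\binom ri\binom si\,i!$ counts the matchings with $i$ edges in the
complete bipartite graph $K_{r,s}$. By the Heilmann--Lieb theorem \cite{HL}, if
a graph of maximum degree $D$ has $M_i$ matchings with $i$ edges, then
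$\sum_iM_i\omega^i=\prod_i(1+\xi_i\omega)$ with real $\xi_i\in(0,4D]$. Padding
the list of $\xi_i$ with zeros, we obtain for $c>0$
\begin{equation}\label{prod}
F_{rs}=E\prod_{i=1}^N\big(\sqrt c\,G+1+z\xi_i\big),\qquad
0\le\xi_i\le4N,\quad\sum_{i=1}^N\xi_i=rs .
\end{equation}
The next result shows that, for large odd $N$ and bounded $zN$, the sign of
this expression is decided by the average shift $1+zrs/N$.

\begin{proposition}\label{gauss}
For $D\ge1$ and $\varepsilon>0$ there is $N_0\ge4$ with the following property.
If $0<c\le D$, $cN\ge N_0$, $|d_i|\le D$ and
$\bar d=N^{-1}\sum_{i=1}^Nd_i\ge\varepsilon$, then
\[
E\prod_{i=1}^N(\sqrt c\,G+d_i)\ge\big(\sqrt{cN}/2\big)^N .
\]
If instead $\bar d\le-\varepsilon$ and $N$ is odd, the expectation is at most
$-(\sqrt{cN}/2)^N$.
\end{proposition}

\begin{proof}
The second claim follows from the first by the symmetry of $G$. Let
$m=E|\sqrt c\,G|^N$. Since $N\ge N_0/D$ and $E|G|^N\sim\sqrt2(N/e)^{N/2}$, for
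large $N_0$ we have $m\ge(\sqrt{cN}/2)^N$ and $\sqrt{cN}\ge8D$. On
$|G|\ge\sqrt N/4$, the bound $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$ gives
\[
\prod_i(\sqrt c\,G+d_i)=(\sqrt c\,G)^N
\exp\Big(\frac{N\bar d}{\sqrt c\,G}+R\Big),\qquad|R|\le\frac{16D^2}c .
\]
The event $G\le-\sqrt N/4$ therefore contributes at most $e^{16D^2/c}m$ in
absolute value. The event $|G|<\sqrt N/4$ contributes at most
$(\sqrt{cN}/4+D)^N\le m$ in absolute value. The contribution of $G>2\sqrt N$ is
positive.

The events $|G|<\sqrt N/4$ and $|G|>2\sqrt N$ account for fractions at most
$2^{-N}$ and $(N+1)/(4N)$ of $m$, the latter because
$E|G|^{N+2}=(N+1)E|G|^N$. So $\sqrt N/4\le G\le2\sqrt N$ accounts for at least
$m/4$, and its contribution to the expectation is at least
\[
\frac m4\exp\Big(\frac{\varepsilon\sqrt{cN}/2-16D^2}c\Big).
\]
As $1/c\ge1/D$, this exceeds $(e^{16D^2/c}+2)m$ when $N_0$ is large. The total
is then at least $m$.
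\end{proof}

\begin{proposition}\label{mass}
Let $\theta_0$ be a boundary point, and let $\nu(\eta)$ be the total negative
mass of $P_{\theta_{-\eta}}$. As $\eta\downarrow0$,
\[
\nu(\eta)\le\exp\{-(A+o(1))\,\eta^{-1}\log(1/\eta)\}.
\]
\end{proposition}

\begin{proof}
The factor $e^{-g(1,1)}$ stays bounded, so it suffices to bound $\sum_kf_k^-$.

Let $c_0=0$ and $c=-\eta$. The polynomial $u$ has nonnegative coefficients. By
(\ref{ratio}), so do the terms of (\ref{herm}) with $N\le1/(4\eta)$. With
$\bar u=u(1,1)$, the remaining terms have total norm at most
\[
\sum_{N>1/(4\eta)}H_N(\eta)\frac{\bar u^N}{N!}
\le\eta^{1/(4\eta)}\sum_{N\ge0}H_N(\eta)\frac{(\bar u/\eta)^N}{N!}
=\eta^{1/(4\eta)}e^{O(1/\eta)} .
\]

Let $z_0=0<c_0$ and $z=-\eta$. Fix $\varepsilon\in(0,1)$ and put
$N_1=4(1-\varepsilon)/\eta$. For $N\le N_1$, the shifts $d_i=1-\eta\xi_i$ in
(\ref{prod}) satisfy $|d_i|\le17$ and $\bar d\ge1-\eta N/4\ge\varepsilon$. By
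Proposition~\ref{gauss}, $f_k>0$ when $N_0/c_0\le|k|\le N_1$. The finitely many
cells with $|k|<N_0/c_0$ are positive for small $\eta$ by continuity. Finally,
$|f_k(\theta_{-\eta})|\le f_k(\theta_\eta)$, and
\[
\sum_{|k|>N_1}f_k(\theta_\eta)
\le\eta^{N_1/2}\exp g(\eta^{-1/2},\eta^{-1/2};\theta_\eta)
=\eta^{2(1-\varepsilon)/\eta}e^{O(1/\eta)} .
\]
Since $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\begin{proposition}\label{cell}
Let $\theta_0$ be a boundary point and $\varepsilon\in(0,1)$. The following hold
for all real $\theta$ close enough to $\theta_0$.
\begin{enumerate}
\item[(i)] If $c_0=0$ and $c=-\eta<0$, then $f_k\le-C^{-N}/N!$ for some
$k=(N,0)$ with $N\le(1+\varepsilon)/(4\eta)$.
\item[(ii)] If $z_0=0<c_0$ and $z=-\eta<0$, then $f_k\le-C^{-N}/\sqrt{N!}$ for
some $k$ with $N=|k|\le4(1+\varepsilon)/\eta$.
\item[(iii)] If $z_0=c_0=0$, $z=-\eta<0$ and $c\ge-\eta/16$, then
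$f_k\le-C^{-N}/N!$ for some $k$ with $N=|k|\le C/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case $\eta$ is small and $x,y$ are bounded away from zero. We bound
$F_k$, and then use (\ref{F}) and $r!\,s!\le N!$.

(i) Let $M$ be the first index with $R_M\le1/8$. For $N<M$ we have
$R_N\in(1/8,1]$. If also $4\eta N\ge1+\varepsilon/2$, then
\[
R_N-R_{N+1}=R_N+\eta N/R_N-1\ge\sqrt{1+\varepsilon/2}-1 .
\]
Hence $M\le(1+\varepsilon/2)/(4\eta)+O(1)$. By (\ref{ratio}), $\eta M>1/4$, and so
\[
F_{M+1,0}=H_{M+1}=H_{M-1}(R_M-\eta M)\le-8^{-M}.
\]

(ii) Let $N$ be the least odd integer with $N\ge4(1+\varepsilon/2)/\eta$, and
take $r=(N-1)/2$, $s=(N+1)/2$. For small $\eta$ we have
$N\le4(1+\varepsilon)/\eta$. The shifts in (\ref{prod}) satisfy $|d_i|\le33$ and
$\bar d=1-\eta(N^2-1)/(4N)\le-\varepsilon/4$. Proposition~\ref{gauss} gives
\begin{equation}\label{odd}
F_{rs}\le-\big(\sqrt{cN}/2\big)^N\quad\text{provided that }cN\ge N_0 .
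\end{equation}
Here $c$ is bounded away from zero, so the proviso holds. The claim follows
from $N^N\ge N!$.

(iii) If $c\ge N_0\eta$, then (\ref{odd}) still applies and gives $F_{rs}\le-1$.
Otherwise we use $F_{1s}=H_s(R_{s+1}-\eta s)$. If $-\eta/16\le c<0$, take
$s=\lceil2/\eta\rceil\le1/(4|c|)$. Then (\ref{ratio}) gives
$F_{1s}\le-2^{-s}$. If $0\le c<N_0\eta$, let $M=\lceil C_1/\eta\rceil$. Since
$R_{M+1}=1+cM/R_M$, one of $R_M,R_{M+1}$ is at most $1+\sqrt{cM}$. For
$s=M-1$ or $s=M$ we therefore have
\[
R_{s+1}-\eta s\le1+\sqrt{N_0\eta M}-\eta(M-1)\le-1,
\]
if $C_1$ is large enough. As $H_s\ge1$, this gives $F_{1s}\le-1$.
\end{proof}

\section{The power of exact and nearly exact tests}\label{power}

\subsection{Alternatives that the test detects}

\begin{theorem}\label{upper}
Let $\theta_0\in\Theta$ and $\varepsilon>0$. There are $C$, $n_0$ and a total
variation neighbourhood of $P_{\theta_0}$ such that, if $n\ge n_0$, $Q$ is in
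this neighbourhood and $E_Q\phi_n<\gamma$, then $\theta=\vartheta(Q)$ satisfies
\[
d(Q,P_\theta)\le C/\sqrt n,\qquad z^-+c^-\le C/L_n .
\]
At a simple boundary point, moreover, $\tau^-\le(A+\varepsilon)/L_n$.
\end{theorem}

\begin{proof}
In a small neighbourhood the $a_j$ are bounded, $q_{00}$ is bounded away from
zero, and (\ref{resid}) holds with a uniform constant. All the estimates below
are uniform in $Q$. Put $\Delta_k=|q_k-q_{00}f_k|$, where $f_k=f_k(\theta)$.

\emph{Step 1: single cells.} Let $\ell\in\{1,2,4\}$, and put
\[
b_N=(N!)^{-1/\ell},\qquad\psi_N=\sqrt{b_N/n}+1/n .
\]
Suppose that a cell $k^*$ and a constant $C_0$ satisfy
\begin{equation}\label{hyp}
|a_j|\le C_0|k|^{1-|j|/\ell}\quad\text{whenever }j\in J,\ j\le k\le k^* .
\end{equation}
We claim that, with $C$ depending on $C_0$ but not on $k^*$,
\begin{equation}\label{stab}
|f_k|\le C^{|k|}b_{|k|},\qquad\Delta_k\le C^{|k|}\psi_{|k|}\qquad(k\le k^*).
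\end{equation}
Let $N=|k|\ge1$. The sums below are over $j\in J$ with $j\le k$. By (\ref{hyp}),
\[
\omega_j:=|j||a_j|/N+N^{-4}\le(4C_0+1)N^{-|j|/\ell}.
\]
Also $b_{N-|j|}\le N^{|j|/\ell}b_N$ and $\psi_{N-|j|}\le N^{|j|/\ell}\psi_N$.
With $C_1=8(4C_0+1)$, it follows that
\begin{equation}\label{contr}
\sum_j\omega_jb_{N-|j|}\le C_1b_N,\qquad
\sum_j\omega_j\psi_{N-|j|}\le C_1\psi_N .
\end{equation}
The first bound in (\ref{stab}) follows by induction from (\ref{panjer}) and
(\ref{contr}). It implies $m_{\{k\}}\le\Delta_k+\sum_j\Delta_{k-j}+C^Nb_N$. By
(\ref{resid}) and the inequality between the arithmetic and geometric means,
\[
|e_{\{k\}}|\le\frac1{2N^4}\Big(\Delta_k+\sum_j\Delta_{k-j}\Big)+C_2^N\psi_N .
\]
On the other hand, (\ref{panjer}) gives
$\Delta_k\le|e_{\{k\}}|+\sum_j(|j||a_j|/N)\Delta_{k-j}$. Hence
\[
\Delta_k\le2C_2^N\psi_N+2\sum_j\omega_j\Delta_{k-j}.
\]
Since $\Delta_0=0$, induction and (\ref{contr}) give the second bound in
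(\ref{stab}) for any $C\ge4\max(C_1,C_2)$.

\emph{Step 2: total variation.} For $\ell=4$, condition (\ref{hyp}) holds for
every $k^*$. Let $K$ be the least integer with $K!\ge n^4$. Then $K\to\infty$,
$K=O(L_n)$, $b_K\le1/n$ and $C^K=n^{o(1)}$. By (\ref{stab}),
\[
\sum_{|k|<K}\Delta_k\le\frac C{\sqrt n},\qquad
\sum_{|k|\ge K}|f_k|+\sum_{K-4\le|k|<K}q_k\le n^{-1+o(1)} .
\]
Let $\bar q=\sum_{|k|\ge K}q_k$. Applied to the tail of order $K$,
(\ref{resid}) yields
\[
\bar q\le\frac CK\big(\bar q+n^{-1+o(1)}\big)
+n^{-1/2+o(1)}\big(\bar q+n^{-1+o(1)}\big)^{1/2}.
\]
Therefore $\bar q\le n^{-1+o(1)}$, and
\begin{equation}\label{sum}
\|Q-q_{00}e^{g(1,1)}P_\theta\|=\sum_k\Delta_k\le C/\sqrt n .
\end{equation}
Comparing total masses gives $|1-q_{00}e^{g(1,1)}|\le C/\sqrt n$. As
$\|P_\theta\|$ is bounded, $d(Q,P_\theta)\le C/\sqrt n$.

\emph{Step 3: negative parameters.} A coordinate that is positive at $\theta_0$
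stays positive nearby, so only boundary points need attention. Consider case
(i) or (ii) of Proposition~\ref{cell}. Let $k^*$ be the cell found there and
$N=|k^*|$.

In case (i), (\ref{hyp}) holds with $\ell=1$, because only $j=(1,0)$ and
$j=(2,0)$ occur and $|a_{20}|=\eta x^2/2\le C/N$. In case (ii) it holds with
$\ell=2$, because $|a_j|\le C\eta^{|j|-2}$ for $|j|=3,4$ and $\eta\le8/N$. In
both cases $q_{k^*}\ge0$ and $f_{k^*}\le-C^{-N}b_N$. Thus (\ref{stab}) gives
\[
b_N\le C^N\big(\sqrt{b_N/n}+1/n\big).
\]
Hence $n\le C^N(N!)^{1/\ell}$, which forces $N\ge(\ell-o(1))L_n$. The upper
bounds on $N$ in Proposition~\ref{cell} now give
\[
c^-\le\frac{1+\varepsilon+o(1)}{4L_n}\ \text{ if }c_0=0,\qquad
z^-\le\frac{2(1+\varepsilon)+o(1)}{L_n}\ \text{ if }z_0=0<c_0 .
\]
After decreasing $\varepsilon$, this settles simple boundary points.

If $z_0=c_0=0$, then either $z^-\le16c^-\le C/L_n$ or case (iii) applies. In the
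latter case (\ref{sum}) gives $C^{-N}/N!\le C/\sqrt n$. So
$N\ge(1/2-o(1))L_n$ and $z^-\le C/N\le C/L_n$.
\end{proof}

\subsection{Alternatives that no exact test detects}

Let $\theta_0$ be a boundary point. For small $\eta>0$, let $Q_\eta$ be the
positive part of $P_{\theta_{-\eta}}$ divided by its mass $1+\nu(\eta)$. This is
a probability law, with $\vartheta(Q_\eta)=\theta_{-\eta}$ and
$\|Q_\eta-P_{\theta_{-\eta}}\|=2\nu(\eta)$. By Propositions~\ref{dist} and
\ref{mass},
\begin{equation}\label{Qdist}
d(Q_\eta,P_{\theta_0})=O(\eta),\qquad d(Q_\eta,\HH)\asymp\eta,
\end{equation}
and $d(Q_\eta,\HH)\sim\kappa\eta$ at a simple boundary point. Below,
$\log(1/0)=\infty$.

\begin{theorem}\label{lower}
Let $\theta_0$ be a boundary point. There is $\epsilon_0>0$ such that the
following holds for all $n$, all $\delta\in[0,\delta_0]$ and all
$\phi\in\TT_n(\delta)$. If $0<\eta\le\epsilon_0\min\{1,\sqrt{\log(1/\delta)/n}\}$,
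then
\[
E_{Q_\eta}\phi\le\alpha+2\delta_0+(1+2\nu(\eta))^n-1 .
\]
If $\delta=0$, the term $2\delta_0$ can be omitted.
\end{theorem}

\begin{proof}
The function $\beta(\zeta)=\int(\phi-\alpha)\,dP_{\theta_\zeta}^{\otimes n}$ is
entire, and $|\beta(\zeta)|\le\delta$ for real $\zeta\ge0$. Expanding the tensor
power around $Q_\eta$ gives
\[
\|P_{\theta_{-\eta}}^{\otimes n}-Q_\eta^{\otimes n}\|\le(1+2\nu(\eta))^n-1 .
\]
It remains to bound $\beta(-\eta)$. If $\delta=0$, then $\beta$ vanishes
identically and we are done.

Let $\delta>0$. Write $p_k$ for the masses of $P_{\theta_0}$ and $p_k'$ for
their derivatives in $\tau$. If $\tau=z$, then (\ref{F}) gives
$\partial_zf_{rs}/f_{rs}=rs/R_N\le N^2$ at $\theta_0$. If $\tau=c$, then
$H_M(0)=1$ and $H_M'(0)=\binom M2$ give $0\le\partial_cf_{rs}/f_{rs}\le N^2$.
In both cases $|p_k'|\le C(1+|k|^2)p_k$, so $\sum_kp_k'^2/p_k<\infty$. Now
\[
|p_k+\zeta p_k'|\le p_k+p_k'\,\mathrm{Re}\,\zeta+\frac{|\zeta|^2p_k'^2}{2p_k},
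\qquad\sum_kp_k'=0 .
\]
Together with Taylor's formula in $\ell^1$, this gives
$\|P_{\theta_\zeta}\|\le1+C_1|\zeta|^2$ for $|\zeta|\le1$. Hence
\begin{equation}\label{growth}
|\beta(\zeta)|\le\exp(C_1n|\zeta|^2)\qquad(|\zeta|\le1).
\end{equation}

Consider the disc $|\zeta|<2\eta$ slit along $[0,2\eta]$, and let $\omega$ be
the harmonic measure of the slit at $-\eta$. By scaling, $\omega\in(0,1)$ is an
absolute constant. Since $\log|\beta|$ is subharmonic, its value at $-\eta$ is
at most its boundary average with respect to harmonic measure (the
two-constants theorem \cite{Ransford}). Thus
\[
|\beta(-\eta)|\le\delta^\omega\exp(4C_1n\eta^2)\le\delta^{\omega/2},
\]
provided that $\epsilon_0\le1/2$ and $4C_1\epsilon_0^2\le\omega/2$. This suffices
when $\delta\le\delta_1:=\delta_0^{2/\omega}$.

If $\delta_1<\delta\le\delta_0$, then
$\sqrt n\,\eta\le\epsilon_0\sqrt{\log(1/\delta_1)}$. For small $\epsilon_0$,
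(\ref{growth}) and the Schwarz lemma on $|\zeta|\le n^{-1/2}$ give
\[
|\beta(-\eta)|\le|\beta(0)|+2e^{C_1}\sqrt n\,\eta\le2\delta_0 .\qedhere
\]
\end{proof}

\subsection{The separation radius}

\begin{theorem}\label{main}
Let $\theta_0\in\Theta$. As $n\to\infty$,
\[
\rho_n(\theta_0,0)\ \begin{cases}
\ \asymp n^{-1/2} & \text{if }z_0>0,\ c_0>0,\\
\ \sim2\kappa/L_n & \text{if }z_0=0,\ c_0>0,\\
\ \sim\kappa/(4L_n) & \text{if }z_0>0,\ c_0=0,\\
\ \asymp1/L_n & \text{if }z_0=c_0=0 .
\end{cases}
\]
All the upper bounds are attained by $\phi_n$, which does not depend on
$\theta_0$.
\end{theorem}

\begin{proof}
Suppose that $d(Q,P_{\theta_0})\le w_n$ and $E_Q\phi_n<\gamma$. Then
$\theta=\vartheta(Q)\to\theta_0$ uniformly in $Q$, and Theorem~\ref{upper} gives
\begin{equation}\label{tri}
d(Q,\HH)\le C/\sqrt n+d(P_\theta,\HH).
\end{equation}
At an interior point the last term vanishes for large $n$. At a boundary point
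it is $O(1/L_n)$, by Proposition~\ref{dist} and Theorem~\ref{upper}. At a simple
boundary point it is at most $(\kappa+o(1))(A+\varepsilon)/L_n$ for every
$\varepsilon>0$. This proves the upper bounds.

For the lower bound at a boundary point, fix $\varepsilon\in(0,A)$. Since
$L_n\log L_n\sim\log n$, Proposition~\ref{mass} gives
\begin{equation}\label{small}
n\,\nu(\eta)\to0\quad\text{uniformly in }0<\eta\le(A-\varepsilon)/L_n .
\end{equation}
Take $\eta=(A-\varepsilon)/L_n$. For large $n$, Theorem~\ref{lower} shows that
no exact test has power $\gamma$ against $Q_\eta$, and (\ref{Qdist}) shows that
$d(Q_\eta,P_{\theta_0})\le w_n$. Hence $\rho_n(\theta_0,0)\ge d(Q_\eta,\HH)$.
This gives the three boundary cases.

At an interior point, obtain $Q$ from $P_{\theta_0}$ by moving mass
$\epsilon/\sqrt n$ from $(3,0)$ to $(0,2)$. The $\chi^2$ divergence between the
$n$-fold products is at most $e^{C\epsilon^2}-1$. For small fixed $\epsilon$,
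therefore, no exact test has power $\gamma$ against $Q$. Since
$\vartheta(Q)=\theta_0$, the Lipschitz property of $\vartheta$ gives
$d(P,P_{\theta_0})\le C\,d(P,Q)$ for $P\in\HH$ close to $Q$. Hence
$\epsilon/\sqrt n=d(Q,P_{\theta_0})\le(1+C)\,d(Q,\HH)$.
\end{proof}

\begin{theorem}\label{trade}
Let $\theta_0$ be a boundary point. For large $n$, uniformly in
$0\le\delta\le\delta_0$,
\[
\rho_n(\theta_0,\delta)\asymp
\min\Big\{\sqrt{\frac{\log(1/\delta)}n},\ \frac{\log\log n}{\log n}\Big\}.
\]
At a simple boundary point, $\rho_n(\theta_0,\delta_n)\sim A\kappa/L_n$ whenever
$L_n^2\log(1/\delta_n)/n\to\infty$.
\end{theorem}

\begin{proof}
Take $\eta=\min\{\epsilon_0\sqrt{\log(1/\delta)/n},\,(A-\varepsilon)/L_n\}$. By
Theorem~\ref{lower} and (\ref{small}), every test in $\TT_n(\delta)$ has power
at most $\alpha+2\delta_0+o(1)<\gamma$ against $Q_\eta$. Thus
$\rho_n(\theta_0,\delta)\ge d(Q_\eta,\HH)$, which gives both lower bounds.

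Since $\rho_n(\theta_0,\delta)\le\rho_n(\theta_0,0)$, it remains to prove the
upper bound when $\sqrt{\log(1/\delta)/n}\le1/L_n$. Put
$h=\sqrt{\log(10/\delta)/(2n)}$. Let $\chi_n$ be the test that rejects when, for
every $P\in\HH$, the empirical frequency of at least one of the five cells in
(\ref{inverse}) differs from its probability under $P$ by more than $h$. By
Hoeffding's inequality, $\chi_n$ has type I error at most
$10e^{-2nh^2}=\delta$. Hence $\max(\phi_n,\chi_n)\in\TT_n(\delta)$.

Suppose that this test has power less than $\gamma$ against a law $Q$ with
$d(Q,P_{\theta_0})\le w_n$. Then, with positive probability, $\chi_n$ accepts
and the five frequencies are within $C/\sqrt n$ of their means. So the five
probabilities of $Q$ are within $h+C/\sqrt n\le Ch$ of those of some null law.
Since $h\to0$, (\ref{inverse}) gives $z^-+c^-\le Ch$ for $\theta=\vartheta(Q)$.
Also $E_Q\phi_n<\gamma$, so (\ref{tri}) and Proposition~\ref{dist} give
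$d(Q,\HH)\le Ch$.
\end{proof}

The last construction, with a small fixed $\delta$ and with $\phi_n$ run at
level $\alpha-\delta$, gives a test whose type I error never exceeds $\alpha$.
Its radius is $O(n^{-1/2})$ at every $\theta_0\in\Theta$, and it detects
$Q_\eta$ with $O(\eta^{-2})$ observations. An exact test needs exponentially
more, even when it is designed for that one alternative.

\begin{corollary}
Let $\theta_0$ be a simple boundary point, and let $n(\eta)$ be the least sample
size at which some exact test has power at least $\gamma$ against $Q_\eta$. As
$\eta\downarrow0$,
\[
\log n(\eta)\sim A\,\eta^{-1}\log(1/\eta).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{lower} gives $2n(\eta)\nu(\eta)\ge\log(1+\gamma-\alpha)$, so the
lower bound follows from Proposition~\ref{mass}. Since
$\vartheta(Q_\eta)=\theta_{-\eta}$, Theorem~\ref{upper} shows that
$E_{Q_\eta}\phi_n\ge\gamma$ once $\eta$ is small, $n\ge n_0$ and
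$L_n>(A+\varepsilon)/\eta$. For small $\eta$, this holds with
$n=\lceil\exp\{(A+2\varepsilon)\eta^{-1}\log(1/\eta)\}\rceil$.
\end{proof}

\begin{remark}
Every null law is a total variation limit of alternatives, so an unbiased test
of level $\alpha$ is exact. The lower bounds therefore apply to all unbiased
tests. Theorem~\ref{trade} also limits any refinement of the bootstrap in
\cite{GN}. If the type I error of a test converges to $\alpha$ uniformly near a
boundary point, that test cannot have radius $O(n^{-1/2})$ there. A uniform
error $O(n^{-a})$, for any $a>0$, costs at least a factor of order
$\sqrt{\log n}$.
\end{remark}

\begin{remark}
We have not determined the sharp constant at $z_0=c_0=0$. The test $\phi_n$ was
designed to attain the bounds, and we make no claim about its power at small
sample sizes.
\end{remark}

\end{document}
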